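# Traits under Selection Improve Ancestral State Reconstruction of a Neutral Trait, up to a Quadratic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much other traits can lower the mean squared error for the ancestral state of a Brownian trait, when the improvement must hold for all ancestral states. Other Brownian traits give no such improvement. Correlated Ornstein–Uhlenbeck traits give one on every tree that is not spherically symmetric. We find the exact limit: with enough perfectly correlated traits, the error falls from the effective resistance of the tree to $\int dt/N(t)$, where $N(t)$ is the number of lineages at time $t$. We then show that for $m$ traits with real, non-negative selection strengths, the best possible improvement factor over all trees lies between $m^2$ and $(2m-1)^2$.

**Keywords:** ancestral state reconstruction, multi-task learning, Ornstein–Uhlenbeck model, effective resistance, Markov inequality

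## 1. Introduction

Comparative data sets usually record several traits for each species, and it is tempting to use all of them when reconstructing the ancestral state of one. Ho et al. (2019) studied this idea under the Brownian motion (BM) model. Following Revell & Harmon (2008), they noted that joint and separate maximum likelihood (ML) give identical estimates, however strongly the traits are correlated. They then obtained a smaller mean squared error (MSE) by shrinking the estimates together. Their guarantee holds for a range of penalties that depends on the unknown ancestral states. This dependence cannot be removed, because the ML estimator of any one ancestral state is admissible.

The identity between joint and separate ML requires all traits to be Brownian. Suppose instead that the trait of interest is Brownian while the others are under stabilizing selection, as in the multivariate Ornstein–Uhlenbeck (OU) models of Hansen et al. (2008) and Bartoszek et al. (2012). Joint estimation can then reduce variance without adding bias, by the mechanism of seemingly unrelated regressions (Zellner, 1962). How large can the reduction be, and which features of the tree determine it?

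For a single trait, accuracy is well understood. Ané (2008) expressed the ML variance through an effective sample size. Its description by flows and electrical resistance appears in Ané et al. (2017), and Evans et al. (2000) used the same tools for two-state traits. Conditions for consistent reconstruction are given by Fan & Roch (2018), Ho & Dinh (2022) and Vu et al. (2022). For vector data, Barooah & Hespanha (2007) relate linear estimation on graphs to matrix-valued resistances, and Bartoszek (2016) defines multivariate effective sample sizes for model selection. To our knowledge, the largest gain available from other traits has not been studied.

We make two contributions. First, we determine on every tree the smallest error that can be approached with arbitrarily many traits (Theorem 3.1). The resulting gain is unbounded over trees. Second, we prove that $m$ traits with real, non-negative selection strengths give a gain of order at most $m^2$, whatever the size and shape of the tree, and that this order is attained (Theorem 3.2). Both results come from flows whose values are functions of time.

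## 2. Ancestral State Reconstruction from One Trait

Consider a finite rooted tree with positive edge lengths, in which every internal node other than the root has at least two children. Leaf $a$ has depth $t_a$. Each edge $e$ occupies a time interval $I_e$, and $a\succeq e$ means that $a$ descends from $e$. Let $N(t)$ be the number of edges alive at time $t$, and let $\tau=\min_a t_a$.

The tree is *ultrametric* if all $t_a$ are equal. It is *spherically symmetric* if, in addition, whenever one lineage splits, all lineages alive at that time split into the same number of daughters.

A BM with unit variance and root value $\mu_1$ has leaf distribution $\mathcal N(\mu_1\mathbf 1,\mathbf V)$, where $\mathbf V$ holds the shared path lengths. The ML estimator $\hat\mu_1^{\rm ML}$ is the weighted average of the leaves with the smallest variance. Its MSE is

$$R=\frac1{\mathbf 1^\top\mathbf V^{-1}\mathbf 1}=\min_{\sum_a\theta_a=1}\ \sum_e|I_e|\,\theta_e^2,\qquad \theta_e=\sum_{a\succeq e}\theta_a. \tag{2.1}$$

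Thus $R$ is the effective resistance between the root and the leaves (Lyons & Peres, 2016, Chapter 2). It is computed recursively. Put $r_v=0$ at a leaf. If $v$ has children $v_i$ at distances $s_i$, put

$$\ell_i=s_i+r_{v_i},\qquad \frac1{r_v}=\sum_i\frac1{\ell_i}. \tag{2.2}$$

Then $R=r_{\rm root}$. The optimal flow $\theta$ divides at $v$ in proportion to $1/\ell_i$, so it is positive on every edge.

We will compare $R$ with

$$L=\int_0^{\tau}\frac{dt}{N(t)}. \tag{2.3}$$

The inequality $L\le R$ is the classical bound of Nash-Williams (1959). On an ultrametric tree, $L$ depends only on the lineages-through-time curve.

## 3. Multi-task Reconstruction with Traits under Selection

Let a vector of $m$ traits evolve along each edge by

$$dX=-\mathbf AX\,dt+\mathbf S\,dW, \tag{3.1}$$

where $W$ is a standard multivariate BM, independent across edges. The matrices $\mathbf A$ and $\mathbf S$ are known, and the root value $\mu\in\mathbb R^m$ is unknown. We observe the value $Y_a\in\mathbb R^m$ at each leaf.

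We assume that the first row of $\mathbf A$ is zero and that $\mathbf S^\top\mathbf e_1$ is a unit vector, where $\mathbf e_1=(1,0,\dots,0)^\top$. Trait 1 is then the BM of Section 2. The other traits may be neutral, may be attracted to fixed optima, or may track trait 1. The eigenvalues of $\mathbf A$ are the selection strengths. Known optima can be subtracted from the data, and on an ultrametric tree unknown optima are absorbed into $\mu_2,\dots,\mu_m$.

Our measure of accuracy is the minimax MSE over all estimators,

$$M=\inf_\delta\ \sup_{\mu\in\mathbb R^m}\mathbb E_\mu(\delta-\mu_1)^2 .$$

Ignoring the other traits shows that $M\le R$. We call $R/M$ the *gain*.

Solving (3.1) gives

$$Z_a:=e^{\mathbf At_a}Y_a=\mu+\sum_{e:\,a\succeq e}\int_{I_e}e^{\mathbf At}\mathbf S\,dW_e(t).$$

So $\sum_aw_a^\top Z_a$ is unbiased for $\mu_1$ exactly when $\sum_aw_a=\mathbf e_1$, and its variance is

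$$\sum_e\int_{I_e}\Big\|\sum_{a\succeq e}f_a(t)\Big\|^2dt,\qquad f_a(t)=\mathbf S^\top e^{\mathbf A^\top t}w_a. \tag{3.2}$$

Let $\hat\mu_1$ be an unbiased linear estimator minimizing (3.2). It is the joint ML estimator whenever the data have a nonsingular covariance matrix.

Formula (3.2) suggests an extension of (2.1). Let $F$ be a linear space of continuous real functions that contains the constants. An *$F$-flow* is a family of functions $p_a\in F$ with $\sum_ap_a\equiv1$. Write $p_e=\sum_{a\succeq e}p_a$, and define

$$\mathcal E(p)=\sum_e\int_{I_e}p_e(t)^2dt,\qquad R_F=\inf_{F\text{-flows}}\mathcal E(p). \tag{3.3}$$

Two features of the model will matter.

- **The number of selection strengths.** Let $\chi$ be the minimal polynomial of $\mathbf A$, and let $k\le m$ be its degree. If $\mathbf A$ is diagonalizable, $k$ counts its distinct eigenvalues, including $0$. Let $F_{\mathbf A}$ be the space of real solutions of $\chi(d/dt)p=0$. It has dimension $k$, contains the constants, and is invariant under time shifts.
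- **The correlation.** Let $\rho\in[0,1]$ be the length of the projection of $\mathbf S^\top\mathbf e_1$ onto the range of $\mathbf S^\top\mathbf A^\top$. For diagonal $\mathbf A$, this is the multiple correlation between the noise of trait 1 and the noises of the traits under selection.

For constructions we use the *common-noise model*. Given $\rho\in(0,1]$, $k\ge2$ and distinct real rates $\alpha_0=0,\alpha_1,\dots,\alpha_{k-1}$, it consists of the traits

$$dX_1=\sqrt{1-\rho^2}\,dB'+\rho\,dB,\qquad dU_j=-\alpha_jU_j\,dt+dB\quad(0\le j<k), \tag{3.4}$$

where $B$ and $B'$ are independent standard BMs. When $\rho=1$ we omit $U_0$, leaving $k$ traits. The parameters $\rho$ and $k$ agree with the definitions above.

**Lemma 3.1.** *The estimator $\hat\mu_1$ is admissible, and its MSE equals $M$ for every $\mu$. Moreover,*

$$M\ge(1-\rho^2)R+\rho^2R_{F_{\mathbf A}}, \tag{3.5}$$

*with equality in the common-noise model.*

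The proof is in Appendix A. If all traits are Brownian, then $\mathbf A=0$ and $\rho=0$, so $M=R$ regardless of the correlations in $\mathbf S$.

### 3.1. Arbitrarily Many Traits

Our first theorem identifies the limit of multi-task reconstruction on a given tree (see Appendix A for the proof).

**Theorem 3.1.** *Fix a tree.*

*(a) Every model (3.1) satisfies*

$$M\ge(1-\rho^2)R+\rho^2L. \tag{3.6}$$

*(b) Fix $\alpha>0$ and $\rho\in(0,1]$. In the common-noise model with rates $0,\alpha,\dots,(k-1)\alpha$, the error $M$ converges to the right side of (3.6) as $k\to\infty$.*

*(c) If the tree is spherically symmetric, then $M=R=L$ in every model. Otherwise, for all but finitely many $\alpha>0$, every two-trait model with $\mathbf A=\operatorname{diag}(0,\alpha)$ and $(\mathbf S\mathbf S^\top)_{12}\ne0$ has $M<R$.*

The Nash-Williams bound is therefore a statistical error that can actually be approached. A single-trait estimator must give each edge one weight for its whole duration. Traits that forget the past at different rates let this weight vary in time, until all lineages alive at a given moment count equally.

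On an ultrametric tree of height $H$, the effective sample size of Ané (2008) is $n_e=H/R$. Other traits can at most square it, up to a constant.

**Corollary 3.1.** *On an ultrametric tree of height $H$, every model (3.1) satisfies $H/M\le2n_e^2$.*

To see this, choose one leaf below each lineage alive at time $t$, and average trait 1 over these leaves. The variance of the average is at most $t+H/N(t)$, so $1/N(t)\ge(R-t)/H$. Integrating over $[0,R]\subseteq[0,H]$ gives $M\ge L\ge R^2/(2H)$. Section 4.3 shows that the exponent 2 is attained.

### 3.2. A Fixed Number of Traits

The ratio $R/L$ can be arbitrarily large (Section 4.2). One might expect a single extra trait to give an arbitrarily large gain on a suitable tree. Our second theorem rules this out (see Appendix B for the proof).

**Theorem 3.2.**

*(a) If the eigenvalues of $\mathbf A$ are real and non-negative, then on every tree*

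$$M\ge\Big(1-\rho^2+\frac{\rho^2}{(2k-1)^2}\Big)R.$$

*(b) For every $k\ge2$, $\rho\in(0,1]$ and $\eta>0$, there are an ultrametric binary tree and a common-noise model with $k$ non-negative rates such that*

$$M\le\Big(1-\rho^2+\frac{\rho^2}{k^2}+\eta\Big)R.$$

*(c) For any $\mathbf A$ in (3.1) and any $H>0$, there is a finite constant $C(\mathbf A,H)$ such that $M\ge R/C(\mathbf A,H)$ on all trees of height at most $H$.*

The assumption in (a) covers symmetric positive semidefinite selection matrices and triangular ones with non-negative diagonal. Since $k\le m$, and (b) with $\rho=1$ uses exactly $k$ traits, we obtain the following.

**Corollary 3.2.** *Let $G_m$ be the supremum of the gain over all trees and all $m$-trait models with real, non-negative selection strengths. Then*

$$m^2\le G_m\le(2m-1)^2.$$

For comparison, observing $m$ independent replicates of trait 1, all with the same ancestral state, gives a gain of only $m$.

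The noise in (3.4) is degenerate, but $G_m$ is unchanged if we require $\mathbf S\mathbf S^\top$ to be positive definite. Indeed, we may add small independent noises to traits $2,\dots,m$. Any fixed unbiased linear estimator remains unbiased, and its variance changes by arbitrarily little.

## 4. Examples

### 4.1. Yule Trees

Grow a Yule tree of rate 1 from two lineages, and stop just before lineage $n+1$ appears. The period with $j$ lineages has mean length $1/j$, so

$$\mathbb EL=\sum_{j=2}^nj^{-2}\longrightarrow\frac{\pi^2}6-1\approx0.645.$$

To bound $R$, use the flow that divides equally at each node. Let $q_j$ be the expected sum of its squares over the living lineages when there are $j$ of them. Then $q_2=1/2$ and $q_{j+1}=q_j(1-\frac1{2j})$. Waiting times are independent of the topology, so

$$\mathbb ER\le\sum_{j=2}^n\frac{q_j}j=2\sum_{j=2}^n(q_j-q_{j+1})\le1.$$

On large Yule trees, no collection of traits following (3.1) can therefore reduce the average MSE by more than 36%.

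### 4.2. Comb Trees

Take an ultrametric tree of height 1 with $n\ge4$ leaves, in which single lineages leave a spine at times $1/n,\dots,(n-1)/n$. Then

$$L=\frac1n\sum_{j=1}^n\frac1j\le\frac{1+\log n}n.$$

Consider the potential that equals $(1-\sqrt n\,t)_+$ on the spine and falls linearly to zero along each pendant edge. The spine contributes energy $\sqrt n$. At most $\sqrt n$ pendant edges contribute, each at most 2. Dirichlet's principle gives $1/R\le3\sqrt n$.

With $\rho=1$ and enough traits, the gain thus reaches order at least $\sqrt n/\log n$. With any fixed set of traits it stays bounded, by Theorem 3.2(c).

### 4.3. Old Lineages and an Early Radiation

For an integer $\nu\ge2$ and $0<\varepsilon<1$, define an ultrametric tree $\mathbb T(\nu,\varepsilon)$ of height 1 as follows. The root has $\nu$ pendant edges of length 1. It has one further edge of length $\varepsilon$, which splits into $\nu^2$ pendant edges. Then

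$$\frac1R=\nu+\frac1{\varepsilon+(1-\varepsilon)/\nu^2},\qquad L=\frac\varepsilon{\nu+1}+\frac{1-\varepsilon}{\nu+\nu^2}.$$

For $\varepsilon=1/\nu$ we have $\nu\le n_e\le2\nu$ and $1/L\ge\nu^2/2\ge n_e^2/8$. By Theorem 3.1(b), the order in Corollary 3.1 is sharp.

Now take $\varepsilon=\nu^{-1/2}$, so that $\nu R\to1$. Let $F=F_{\mathbf A}$, and fix $q\in F$ with $q(0)=1$. Assign $q/\nu$ to each old lineage and $(1-q)/\nu^2$ to each leaf of the radiation. This $F$-flow has energy

$$\frac1\nu\int_0^1q^2+\int_0^\varepsilon(1-q)^2+\frac1{\nu^2}\int_\varepsilon^1(1-q)^2=\frac1\nu\int_0^1q^2+O(\nu^{-3/2}),$$

because $1-q(t)=O(t)$. Hence

$$\liminf_{\nu\to\infty}\frac R{R_F}\ \ge\ K_F:=\max_{q\in F\setminus\{0\}}\frac{q(0)^2}{\int_0^1q^2}. \tag{4.1}$$

For example, one perfectly correlated OU trait of rate 1 gives

$$K_F=1+\frac{(e-2)^2}{(e^2-1)/2-(e-1)^2}\approx3.13.$$

A trait of negative rate $-\beta$ gives $K_F\ge2\beta$, by taking $q(t)=e^{-\beta t}$. So the sign condition in Theorem 3.2(a) cannot be dropped.

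## 5. Discussion and Conclusion

Correlated traits under selection can improve the reconstruction of a neutral trait for all ancestral states at once, with no bias and no tuning parameter. Three separate quantities limit the gain:

- the correlation, through $1/(1-\rho^2)$;
- the shape of the tree, through $R/L$;
- the number of real, non-negative selection strengths, through $(2k-1)^2$.

Large gains require all three to be large.

On trees of bounded height, a fixed set of extra traits cannot change the order of the error. A growing set can, but on ultrametric trees of bounded height Corollary 3.1 shows that $M\to0$ only if $R\to0$. For nested trees, the latter is equivalent to the big bang condition (Ho & Dinh, 2022).

We have assumed that the tree and the evolutionary parameters are known and that traits are measured exactly. The lower bounds on the error remain valid with less information, whereas the largest gains rely on these assumptions. We have not determined the exact value of $G_m$. We also leave open whether a bound of order $m^2$ holds for complex eigenvalues with non-negative real parts.

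## Appendix A. Proofs of Lemma 3.1 and Theorem 3.1

**Proof of Lemma 3.1.** Let $v=\operatorname{Var}(\hat\mu_1)$. We first bound $v$ and then show that $v=M$.

Let $\mathcal U$ be the range of $\mathbf S^\top\mathbf A^\top$, and write

$$\mathbf S^\top\mathbf e_1=\rho u+\sqrt{1-\rho^2}\,u',$$

with unit vectors $u\in\mathcal U$ and $u'\perp\mathcal U$. A term with coefficient zero is omitted here and below.

Since $\mathbf A^\top\mathbf e_1=0$, the functions in (3.2) satisfy $\sum_af_a\equiv\mathbf S^\top\mathbf e_1$. They also satisfy $\chi(d/dt)f_a=0$ and $f_a'(t)\in\mathcal U$. Consequently $\langle u,f_a\rangle/\rho$ is an $F_{\mathbf A}$-flow, and $\langle u',f_a\rangle/\sqrt{1-\rho^2}$ is a flow that is constant in time. Keeping these two orthogonal components in (3.2) gives

$$v\ge(1-\rho^2)R+\rho^2R_{F_{\mathbf A}}. \tag{A.1}$$

For the common-noise model, let $\theta$ be optimal in (2.1), and let $p_a(t)=\sum_jc_{aj}e^{\alpha_jt}$ be any $F_{\mathbf A}$-flow. Linear independence gives $\sum_ac_{a0}=1$ and $\sum_ac_{aj}=0$ for $j\ge1$.

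If $\rho<1$, let $w_a$ put weight $\theta_a$ on $X_1$, weight $\rho(c_{a0}-\theta_a)$ on $U_0$, and weight $\rho c_{aj}$ on $U_j$ for $j\ge1$. If $\rho=1$, put weight $c_{a0}$ on $X_1$ and $c_{aj}$ on $U_j$. The estimator is unbiased, and $f_a$ has components $\sqrt{1-\rho^2}\,\theta_a$ and $\rho p_a$. Its variance is $(1-\rho^2)R+\rho^2\mathcal E(p)$, so equality holds in (A.1).

For almost every $t<\tau$, the edges alive at time $t$ partition the leaves. Any $F$-flow has $\sum_ep_e(t)=1$ over these edges, and hence $\sum_ep_e(t)^2\ge1/N(t)$. Therefore

$$R_F\ge L\quad\text{for every }F. \tag{A.2}$$

In particular, $v>0$.

Since $\hat\mu_1$ has minimal variance, it is uncorrelated with every contrast $Z_a-Z_b$. Thus $g=\operatorname{Cov}(Z_a,\hat\mu_1)$ does not depend on $a$, and $v=\sum_aw_a^\top g=g_1$.

Fix $\mu^0$ with $\mu_1^0=0$, and consider the line $\mu=\mu^0+xg/v$, $x\in\mathbb R$. On this line, $\mu_1=x$ and $\hat\mu_1\sim\mathcal N(x,v)$. The residuals $Z_a-\hat\mu_1g/v$ are independent of $\hat\mu_1$, and their joint law does not depend on $x$. So $\hat\mu_1$ is sufficient on the line.

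A normal observation with known variance is an admissible and minimax estimator of its mean (Blyth, 1951). Hence no estimator has maximal MSE below $v$ on the line, and any estimator with MSE at most $v$ on the line has MSE exactly $v$ there. These lines cover $\mathbb R^m$. Thus $M=v$ and $\hat\mu_1$ is admissible. ∎

**Proof of Theorem 3.1.** Part (a) follows from (3.5) and (A.2).

For (b), let $F_k=\operatorname{span}\{e^{j\alpha t}:0\le j<k\}$. By Lemma 3.1, it suffices to prove that $R_{F_k}\to L$.

Let $H$ be the height of the tree, and choose a leaf $a_*$ of depth $\tau$. For $t<\tau$, let $n_a(t)$ be the number of leaves below the edge ancestral to $a$ at time $t$. Define step functions on $[0,H]$ by

$$g_a(t)=\frac1{N(t)\,n_a(t)}\quad(t<\tau),\qquad g_a(t)=\mathbb 1\{a=a_*\}\quad(t\ge\tau).$$

They sum to 1. Every edge alive at $t<\tau$ carries $1/N(t)$, and every edge alive at $t>\tau$ carries 0. Thus $\mathcal E(g)=L$.

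The Weierstrass theorem, applied in the variable $e^{\alpha t}$, shows that $\bigcup_kF_k$ is dense in $L^2[0,H]$. For $a\ne a_*$, approximate $g_a$ by some $p_a\in F_k$, and put $p_{a_*}=1-\sum_{a\ne a_*}p_a$. The energy is continuous in these functions for the $L^2$ norm. Hence $\limsup_kR_{F_k}\le L$, and (A.2) proves (b).

For (c), suppose first that the tree is spherically symmetric. The uniform leaf weights give $\theta_e=1/N(t)$ for $t\in I_e$. So $R=L$, and (a) gives $M=R$.

Now suppose it is not. Let $\theta$ be the optimal flow in (2.1). Let $h_a(t)$ be its value on the edge ancestral to $a$ at time $t$, with $h_a=0$ outside $[0,t_a)$. We claim that $h_a\ne h_b$ for some leaves $a,b$.

If all $h_a$ were equal, positivity of $\theta$ would force the tree to be ultrametric, and every edge alive at time $t$ would carry $1/N(t)$. The flow on an edge is constant, so all living edges would end whenever $N$ jumps. By conservation of flow, each would have $N(t+)/N(t-)$ daughters. The tree would then be spherically symmetric, which proves the claim.

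In the two-trait model, the contrast $D=e^{\alpha t_a}Y_{a,2}-e^{\alpha t_b}Y_{b,2}$ has mean zero for every $\mu$, and

$$\operatorname{Cov}(\hat\mu_1^{\rm ML},D)=(\mathbf S\mathbf S^\top)_{12}\int(h_a-h_b)(t)\,e^{\alpha t}dt.$$

The function $h_a-h_b$ is a nonzero step function. So $\alpha$ times the integral is a nontrivial finite sum of real exponentials in $\alpha$, which has finitely many real zeros. For any other $\alpha>0$, subtracting a suitable multiple of $D$ from $\hat\mu_1^{\rm ML}$ preserves unbiasedness and strictly lowers the variance. ∎

## Appendix B. Proof of Theorem 3.2

We first prove an endpoint inequality of Markov type, and then carry it from the leaves to the root along (2.2). Throughout, $F=F_{\mathbf A}$.

The first step compares exponential sums with polynomials, a classical idea (Smith, 1978; Borwein & Erdélyi, 1995). We use the Harish-Chandra–Itzykson–Zuber formula (Harish-Chandra, 1957; Itzykson & Zuber, 1980), whose connection with total positivity was developed by Gross & Richards (1989). It states that for $\alpha,y\in\mathbb R^k$,

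$$\det[e^{\alpha_iy_j}]=c_k\,\Delta(\alpha)\Delta(y)J(y),\qquad J(y)=\int_{U(k)}\exp\Big(\sum_{i,j}\alpha_i|u_{ij}|^2y_j\Big)du. \tag{B.1}$$

Here $c_k>0$, $\Delta$ is the Vandermonde determinant, and $du$ is the Haar probability measure on the unitary group.

**Lemma B.1.** *For each $H>0$ there is $C=C(\mathbf A,H)\ge1$ with the following property. If $p\in F$, $0<\ell\le H$, and*

$$(\ell-x)p(x)^2\le\ell\,p(0)^2\quad\text{for all }x\in[0,\ell],$$

*then*

$$p(0)^2-2\ell\,p(0)p'(0)\le C\,p(0)^2. \tag{B.2}$$

*If the eigenvalues of $\mathbf A$ are real and non-negative, one may take $C=(2k-1)^2$ for every $H$.*

*Proof.* We may assume $p(0)\ne0$. Put $q(x)=p(\ell x)/p(0)$. Then $q(0)=1$ and $|q(x)|\le(1-x)^{-1/2}$ on $[0,1)$, and we must bound $1-2q'(0)$. The function $q$ solves the monic linear differential equation of order $k$ whose characteristic roots are $\ell$ times those of $\chi$.

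For general $\mathbf A$, consider these equations for $\ell\in[0,H]$, together with all initial data $(q(0),\dots,q^{(k-1)}(0))$ of unit norm. On this compact set, $\max_{[0,1/2]}|q|$ is continuous and positive. So there is $K=K(\mathbf A,H)$ such that every solution satisfies $|q'(0)|\le K\max_{[0,1/2]}|q|$. We may take $C=1+2\sqrt2K$.

Now suppose that the rescaled roots $\alpha_0,\dots,\alpha_{k-1}$ are non-negative. Let

$$x_j=\sin^2\frac{j\pi}{2k-1}\qquad(0\le j<k),$$

so that $0=x_0<\dots<x_{k-1}<1$. Let $\lambda_j$ be the Lagrange basis polynomials for these nodes. We claim that

$$|q(t)|\le\sum_j|\lambda_j(t)|\,|q(x_j)|\qquad\text{for }t<0. \tag{B.3}$$

Assume first that the roots are distinct. Let $x=(x_0,\dots,x_{k-1})$, and let $x^{j,t}$ be this vector with $x_j$ replaced by $t$. Cramer's rule and (B.1) give

$$q(t)=\sum_jq(x_j)\,\lambda_j(t)\,\frac{J(x^{j,t})}{J(x)}.$$

Because all $\alpha_i\ge0$, the positive function $J$ is nondecreasing in each argument. Each ratio therefore lies in $(0,1]$, which gives (B.3). For repeated roots, approximate them by distinct non-negative roots and keep the initial data of $q$ fixed. The solutions converge pointwise, so (B.3) passes to the limit.

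Let $T_{2k-1}$ be the Chebyshev polynomial of degree $2k-1$. Since it is odd,

$$P(t)=\frac{T_{2k-1}(\sqrt{1-t})}{\sqrt{1-t}}$$

is a polynomial of degree $k-1$, and $P(x_j)=(-1)^j(1-x_j)^{-1/2}$. For $t<0$, the sign of $\lambda_j(t)$ is $(-1)^j$. Thus (B.3) yields

$$q(t)\le\sum_j\lambda_j(t)P(x_j)=P(t)\qquad(t<0).$$

As $q(0)=P(0)=1$, it follows that

$$-q'(0)\le-P'(0)=\frac{T_{2k-1}'(1)-1}2=\frac{(2k-1)^2-1}2.$$

This is (B.2) with $C=(2k-1)^2$. ∎

For $p\in F$, $t\in\mathbb R$ and $\ell\ge0$, define

$$\Phi_p(t,\ell)=\max_{0\le x\le\ell}(\ell-x)\,p(t+x)^2.$$

The next two lemmas control $\Phi$ along an edge and across a node.

**Lemma B.2.** *With $C$ as in Lemma B.1, for $0\le s\le\ell\le H$,*

$$\Phi_p(t,\ell)\le\Phi_p(t+s,\ell-s)+C\int_t^{t+s}p(y)^2dy.$$

*Proof.* Put $b=t+\ell$ and $\varphi(y)=(b-y)p(y)^2$. Let $\Psi(y)=\max_{[y,b]}\varphi=\Phi_p(y,b-y)$. This function is Lipschitz on $[t,b]$. Consider a point $y\in(t,b)$ where it is differentiable.

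If $\varphi(y)<\Psi(y)$, then $\Psi$ is constant near $y$, so $\Psi'(y)=0$.

If $\varphi(y)=\Psi(y)$, then the non-negative function $\Psi-\varphi$ has a minimum at $y$, so $\Psi'(y)=\varphi'(y)$. In this case $p(y+\cdot)\in F$ satisfies the hypothesis of Lemma B.1 with length $b-y$. Therefore

$$-\varphi'(y)=p(y)^2-2(b-y)p(y)p'(y)\le Cp(y)^2.$$

In both cases $-\Psi'(y)\le Cp(y)^2$. Integrating over $[t,t+s]$ proves the lemma. ∎

**Lemma B.3.** *If $p=\sum_ip_i$ and $1/r=\sum_i1/\ell_i$ with all $\ell_i>0$, then*

$$\Phi_p(t,r)\le\sum_i\Phi_{p_i}(t,\ell_i).$$

*Proof.* The Cauchy–Schwarz inequality gives $rp^2\le\sum_i\ell_ip_i^2$ pointwise. Since $r\le\ell_i$, for $0\le x\le r$ we have

$$(r-x)\,p(t+x)^2\le\sum_i\Big(1-\frac xr\Big)\ell_i\,p_i(t+x)^2\le\sum_i(\ell_i-x)\,p_i(t+x)^2.$$

Maximize over $x$. ∎

**Proof of Theorem 3.2(a) and (c).** Take a tree of height at most $H$ and any $F$-flow on it. For a node $v$ at depth $t_v$, let $p_v$ be the sum of the functions at the leaves below $v$. Let $\mathcal E_v$ be the energy on the edges below $v$. We show by induction from the leaves that

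$$\Phi_{p_v}(t_v,r_v)\le C\,\mathcal E_v. \tag{B.4}$$

At a leaf, both sides vanish. At an internal node, use the notation of (2.2). Each $\ell_i$ is at most the length of a path from $v$ to a leaf, so $\ell_i\le H$. Lemma B.3, Lemma B.2 and the induction hypothesis give, in turn,

$$\begin{aligned}
\Phi_{p_v}(t_v,r_v)&\le\sum_i\Phi_{p_{v_i}}(t_v,\ell_i)\\
&\le\sum_i\Big[\Phi_{p_{v_i}}(t_{v_i},r_{v_i})+C\int_{t_v}^{t_{v_i}}p_{v_i}^2\Big]\\
&\le C\,\mathcal E_v.
\end{aligned}$$

At the root, $p_v\equiv1$ and $r_v=R$, so (B.4) reads $R\le C\,\mathcal E(p)$. Hence $R_F\ge R/C$. Substituting this in (3.5), with the constants from Lemma B.1, proves (a) and (c).

**Proof of Theorem 3.2(b).** Let $P_j$ be the Legendre polynomials, and put

$$Q(t)=\frac1{k^2}\sum_{j=0}^{k-1}(2j+1)P_j(1-2t).$$

Then $Q(0)=1$, and orthogonality gives $\int_0^1Q^2=1/k^2$.

For the rates $0,\alpha,\dots,(k-1)\alpha$, the space $F$ contains $q_\alpha(t)=Q\big((e^{\alpha t}-1)/\alpha\big)$. This function equals 1 at $t=0$ and converges to $Q$ uniformly on $[0,1]$ as $\alpha\downarrow0$. Fix $\alpha>0$ with $\int_0^1q_\alpha^2<k^{-2}+\eta$.

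For large $\nu$, the flow built from $q_\alpha$ in Section 4.3 satisfies

$$\mathcal E(p)<(k^{-2}+\eta)R$$

on $\mathbb T(\nu,\nu^{-1/2})$. Resolve the two polytomies with very short edges, adjusting pendant lengths to keep the height equal to 1. Both $R$ and the energy of the fixed leaf functions are continuous under this change. The strict inequality therefore holds on an ultrametric binary tree. The equality case of Lemma 3.1 now gives (b). ∎
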